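# Thompson Sampling with Dynamic Episodes Can Destabilize a Linear System That All of Its Controllers Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling with dynamic episodes (TSDE) for Linear Quadratic (LQ) control when every gain it can sample stabilizes every system in the support of the prior. We construct a correctly specified truncated Gaussian prior of this kind for which the expected (Bayesian) regret is at least $1.45^T$ for all large $T$. The $\tilde O(\sqrt T)$ bound originally stated for TSDE under a spectral radius condition is therefore false. For single-input systems of dimension $n$, we show that the largest spectral radius that guarantees the bound is of order $1/n$. When the parameters jump at a sublinear rate, the average cost of the re-initialized algorithm can diverge almost surely.

## I. Introduction

A controller that learns must change its gain, and switching among stabilizing gains can destabilize a system [4]. In the usual examples, however, an adversary chooses the switching sequence. For a Bayesian learner, a large state is a strong signal. One therefore expects a learner with a correct prior to identify the system, and stop switching, before much harm is done.

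In this paper, we test this expectation on the TSDE algorithm of Ouyang, Gagrani and Jain [1]. TSDE combines the determinant rule of [5], [6] with a limit on the growth of episode lengths. Its expected regret was claimed in [1] to be $\tilde O(\sqrt T)$ whenever all closed-loop matrices have spectral radius at most $\delta<1$. The proof bounds $\|Lx\|$ by $\rho(L)\|x\|$, which is not valid for general matrices $L$.

Later work has avoided this step. The bound was restated under a condition on the induced norm; see [2], [3]. Gagrani et al. [3], in the work closest to ours, recovered it under the spectral radius condition by imposing a minimum episode length. Kargin et al. [8] warn that fast switching may enlarge the state, and they hold each gain for a fixed time. The analyses in [7], [9] restrict attention to models with contractive closed loops. To our knowledge, it has not been shown that exact posterior sampling needs any of these precautions. The experiments reported in [1], [3] suggest that even the spectral radius condition could be weakened.

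A counterexample faces two obstacles. The posterior must stay undecided while it observes an exponentially growing trajectory. Moreover, under a prior with a density, every sampled gain carries a fresh random error, which is multiplied by the large state and excites the system. We overcome both with the following observation: an input $\operatorname{Re}\omega^t$ reveals, to exponential accuracy, only the value of the transfer function at $\omega$. We build two families of systems that share this value and whose optimal gains, used alternately, generate exactly this input. The mechanism is related to the loss of identifiability in closed loop [10], [11] and to bursting [12].

For stationary parameters, we obtain exponential regret once $\delta$ exceeds about $3\pi/(2n)$, and $\tilde O(\sqrt T)$ regret when $\delta$ is below about $(\log 2)/n$. For time-varying parameters, we show that re-initialization turns the rare bursts into almost sure divergence.

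## II. Problem Formulation

### A. Preliminaries

The system and the cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the $w_t$ are i.i.d. $N(0,I)$, and $Q,R$ are positive definite. Unless stated otherwise, $x_1=0$. We write $\theta^\top=[A,B]$, $z_t=(x_t,u_t)$ and $X_T=\max_{t\le T}\|x_t\|$.

For stabilizable $\theta$, let $S(\theta)$ be the stabilizing solution of the Riccati equation. The optimal average cost is $J(\theta)=\operatorname{tr}S$, and the optimal gain is $G(\theta)=-(R+B^\top SB)^{-1}B^\top SA$. Both are smooth in $\theta$.

When $m=1$ and $A$ is stable, define the transfer function and the return difference by
$$H_\theta(\zeta)=(\zeta I-A)^{-1}B,\qquad F_\theta(\zeta)=1-G(\theta)H_\theta(\zeta)=\frac{\det(\zeta I-A-BG(\theta))}{\det(\zeta I-A)}.$$
Kalman's return difference identity [13] states that, for $|\zeta|=1$,
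$$(R+B^\top SB)|F_\theta|^2=R+H_\theta^*QH_\theta=:\Psi_\theta .$$
The function $F_\theta$ has no zeros or poles in $|\zeta|\ge1$, and $F_\theta(\infty)=1$. Hence
$$\log F_\theta(\zeta)=\sum_{l\ge1}\psi_l\zeta^{-l},\quad\text{where }\ \log\Psi_\theta=\sum_{l\in\mathbb Z}\psi_l\zeta^{-l}.\tag{1}$$

### B. Learning with Stationary Parameter

The parameter $\theta$ is drawn from a known prior $\mu_1$. The expected regret of a policy $\pi$ is $R(T,\pi)=\mathbb E\sum_{t\le T}[c_t-J(\theta)]$. We write $\mathbb P_\theta$ for the law of the system given $\theta$.

**Assumption 1.** Let $\bar\mu_1$ be the law under which the columns of $\theta$ are independent $N(\hat\theta_1(i),\Sigma_1)$ vectors. The prior $\mu_1$ is $\bar\mu_1$ conditioned on a compact set $\Omega$ of stabilizable systems that has positive volume.

**Assumption 2.** There is $\delta<1$ such that $\rho(A+BG(\theta'))\le\delta$ for all $\theta,\theta'\in\Omega$.

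These two assumptions imply all three assumptions of [1].

### C. Learning with Time-Varying Parameter

At certain jump times, which the controller does not know, the parameter $\theta_t$ is redrawn independently from $\mu_1$. The expected regret is $R_{TV}(T,\pi)=\mathbb E\sum_{t\le T}[c_t-J(\theta_t)]$.

## III. Thompson Sampling Based Control Policies

When the true parameter is $\theta$, the posterior is $\mu_t(d\theta')\propto\ell_t(\theta')\mu_1(d\theta')$, where
$$\log\ell_t(\theta')=\sum_{s<t}\Big(w_s^\top\Delta_s-\tfrac12\|\Delta_s\|^2\Big),\qquad\Delta_s=(\theta'-\theta)^\top z_s .\tag{2}$$
Let $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+z_tz_t^\top$. At the start $t_k$ of episode $k$, TSDE draws a sample from $\mu_{t_k}$. It applies the optimal gain of that sample until
$$t_{k+1}=\min\{t>t_k:\ t>t_k+T_{k-1}\ \text{ or }\ \det\Sigma_t<\tfrac12\det\Sigma_{t_k}\}.$$
Here $t_1=T_0=1$ and $T_k=t_{k+1}-t_k$. We write $\bar\theta_t$ for the sample in use at time $t$. By the matrix determinant lemma,
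$$z_t^\top\Sigma_tz_t>1\quad\Longrightarrow\quad\text{an episode starts at time }t+1.\tag{3}$$

TSDE-TV, with parameter $q>0$, divides time into phases of lengths $\lceil l^q\rceil$, $l=1,2,\dots$. In each phase it restarts TSDE from the prior and the current state.

## IV. Construction of the Prior

Let $m=1$ and $n\ge9$. Set
$$r=n-4,\qquad a=3\tan\frac{\pi}{2r}<1,\qquad\omega=3\mathrm i,$$
and define
$$\xi(\theta)=H_\theta(\omega)\in\mathbb C^n,\qquad f_0(\theta)=\operatorname{Re}F_\theta(\omega),\qquad f_1(\theta)=\operatorname{Im}F_\theta(\omega).$$
The noiseless system has the trajectory $u_t=\operatorname{Re}\omega^t$, $x_t=\operatorname{Re}(\omega^t\xi)$. The gain $G(\theta)$ reproduces its input at even times if $f_0(\theta)=0$, and at odd times if $f_1(\theta)=0$.

### A. Two Systems

Let $P(s)=\sum_{l=0}^{r+2}P_ls^l$ have coefficients in $\mathbb R^2$. We associate with it the system whose noiseless dynamics are
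$$x^+(1)=u,\qquad x^+(l)=x(l-1)\quad(2\le l\le r+2),$$
$$\big(x^+(n-1),x^+(n)\big)=\epsilon\Big(P_0u+\sum_{l\ge1}P_lx(l)\Big).$$
For $0<\sigma<(1-a)^{2r}$, take $R=\sigma/(r+3)$ and $Q=\operatorname{diag}(RI_{r+2},\,I_2/(10\epsilon^2))$. With $s=1/\zeta$, we have
$$H(\zeta)=(s,\dots,s^{r+2},\epsilon sP(s)),\qquad\Psi=\sigma+\|P(s)\|^2/10.\tag{4}$$

By the Fejér–Riesz theorem, there is a real polynomial $p$ of degree $r$, without zeros in $|s|\le1$, such that $|p(s)|^2=|1-as|^{2r}-\sigma$ on $|s|=1$. Write $p(1/\omega)=p'+\mathrm ip''$. Let $\theta^0$ and $\theta^1$ be the systems associated with
$$P^0(s)=p(s)\begin{pmatrix}1\\3s\end{pmatrix},\qquad P^1(s)=\begin{pmatrix}p'&-p''\\p''&p'\end{pmatrix}\begin{pmatrix}1\\3s\end{pmatrix}.\tag{5}$$
Let $\theta^\circ$ be the pure shift register obtained by putting $\epsilon=0$ in the dynamics. Set $G^j=G(\theta^j)$ and $L_j=A^\circ+B^\circ G^j$. The index $j$ is always read modulo 2.

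**Lemma 1.** *For a suitable $\sigma$ depending only on $n$, the following hold for all $\epsilon>0$.*

*(a) The gains $G^j$ do not depend on $\epsilon$ and vanish on the last two coordinates. Either gain, applied to either system, gives a closed loop with spectrum in $\{0,a\}$.*

*(b) $\xi(\theta^0)=\xi(\theta^1)$ and $f_j(\theta^j)=0$. The map $(\xi,f_j)$ is a submersion at $\theta^j$.*

*(c) $\theta^1-\theta^0$ is $\epsilon$ times a fixed matrix of rank two.*

*(d) $L_1L_0$ has the simple eigenvalue $-9$, and its other eigenvalues lie in the open unit disc.*

The proof is in the appendix.

### B. The Support

From now on, $c$ and $C$ denote positive constants that depend only on $n$, and $\epsilon$ is sufficiently small in terms of $n$.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$ and put $y(\theta)=\xi(\theta)-\xi(\theta^0)$. By Lemma 1(b), $(y,f_j)$ extends to a smooth coordinate system centered at $\theta^j$. Let $\Phi_j$ be its inverse. For
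$$y\in Y=[0,\varrho]^{2n},\qquad\eta=(\eta_0,\eta')\in U=[-1,1]\times[-\varrho,\varrho]^{n^2-n-1},$$
define
$$\Theta_j(y,\eta)=\Phi_j(y,\ \eta_0y_1^{100},\ \eta'),\qquad\Omega^j=\Theta_j(Y\times U),\qquad\Omega=\Omega^0\cup\Omega^1 .$$
Thus $\Omega^j$ is a cusp on which $|f_j|\le y_1^{100}$. The set $\Omega$ is compact and is the closure of its interior.

Given $\delta\in(a,1)$, choose $\varrho\le1/2$ so small that Assumption 2 holds, $\rho(A)\le\delta$ on $\Omega$, and
$$\|\theta-\theta^j\|\le\epsilon^2,\qquad\|G(\theta)-G^j\|\le\epsilon^2\qquad(\theta\in\Omega^j).\tag{6}$$

We record two consequences. First, let $\theta$ and $\theta'$ lie in different cusps. By Lemma 1(c) and (6), the second singular value of $\theta'-\theta$ is at least $c\epsilon$. So some unit vector orthogonal to $B'-B$ is mapped by $\theta'-\theta$ to a vector $(\phi,0)$ with $\|\phi\|\ge c\epsilon$. This gives
$$\|(\theta'-\theta)^\top(x,u)\|\ge|\phi^\top x|\quad\text{for all }x,u.\tag{7}$$

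Second, in the coordinates $(j,y,\eta)$, any prior satisfying Assumption 1 has the form $g_j(y,\eta)\,\mathfrak m(dy)\,d\eta$. Here $\mathfrak m(dy)=y_1^{100}dy$ on $Y$, and $\log g_j$ is Lipschitz. For $K\ge1$ and $y\in Y$, the map $y'\mapsto y+(y'-y)/K$ sends $Y$ into itself and divides the first coordinate by at most $K$. Hence
$$\mathfrak m\{\|y'-y\|\le K\tau\}\le K^{2n+100}\,\mathfrak m\{\|y'-y\|\le\tau\}\qquad(\tau>0).\tag{8}$$

## V. Regret Analysis for Stationary Parameter

The main result of this section is the following lower bound.

**Theorem 1.** *Let $m=1$, $n\ge9$ and $3\tan\frac{\pi}{2n-8}<\delta<1$. The problem $(Q,R,\Omega)$ of Section IV satisfies Assumption 2, and all of its systems are open-loop stable. For every prior on $\Omega$ satisfying Assumption 1,*
$$R(T,\mathrm{TSDE})\ge1.45^T\quad\text{for all sufficiently large }T.$$

The range of $\delta$ is optimal up to a constant factor.

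**Theorem 2.** *Let $m=1$. For any $Q$, $R$ and prior satisfying Assumptions 1 and 2 with $(1+\delta)^n<2$, we have $R(T,\mathrm{TSDE})\le\tilde O(\sqrt T)$.*

**Corollary 1.** *Let $\delta_n$ be the supremum of those $\delta$ for which Assumptions 1 and 2 imply $\tilde O(\sqrt T)$ regret in all single-input problems of dimension $n$. For $n\ge9$,*
$$2^{1/n}-1\le\delta_n\le3\tan\frac{\pi}{2n-8}.$$

Theorem 2 is proved in the appendix. Theorem 1 rests on the next lemma.

**Lemma 2.** *For every $M$ there is $c_M\in(0,1)$ with the following property. If $h\ge2$, $\|x_1\|\le M$, and $\theta\in\Omega$ satisfies $y_1(\theta)^{100}\le c_M3^{-h}$, then under TSDE*
$$\mathbb P_\theta(\|x_h\|\ge3^h)\ge c_M\,0.49^h .$$

To prove it, we define an event on which the samples alternate between the cusps. We then control the state, the posterior within each cusp, and the odds between the cusps.

Let $b$ be a large constant that depends on $n$, $M$ and $\Sigma_1$. Fix $\theta$ with $b3^hy_1^{100}\le1$, where $y=y(\theta)$, and write $\xi=\xi(\theta)$. Constants $c',C'$ may depend on the problem, the prior, $M$ and $b$. They never depend on $\theta$, $x_1$, $t$ or $h$. Put
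$$v_t=\operatorname{Re}(\mathrm i^t\xi),\qquad\hat v_t=(v_t,\operatorname{Re}\mathrm i^t),\qquad d_t(y')=b3^t\|y'-y\|.$$
Since $B'=(\omega I-A')\xi(\theta')$ for every $\theta'\in\Omega$, we have
$$\theta^\top\hat v_t=3v_{t+1},\qquad(\theta'-\theta)^\top\hat v_t=\operatorname{Re}\big(\mathrm i^t(\omega I-A')(y(\theta')-y)\big).\tag{9}$$

Define weights $\nu_t(0),\nu_t(1)$ that sum to one, and their log-odds, by
$$\nu_t(j)\propto\int_Ug_j(y,\eta)\,\ell_t(\Theta_j(y,\eta))\,d\eta,\qquad\Gamma_t=\log\frac{\nu_t(1)}{\nu_t(0)} .$$
Let $D_t=(\Theta_1(y,0)-\Theta_0(y,0))^\top z_t$, and let $\phi$ be the vector in (7) for this pair of parameters. When $D_t\ne0$, put $Z_t=\operatorname{sgn}(\Gamma_t)\,w_t^\top D_t/\|D_t\|$, with $\operatorname{sgn}0=1$.

Choose $W=W(n)$ with $\mathbb P(\|w_t\|>W)\le10^{-6}$. For a constant $\bar d$ to be fixed in Lemma 4, and for $t\ge2$, define
$$\mathcal S_t=\{\bar\theta_t\in\Omega^t,\ \ d_t(y(\bar\theta_t))\le\bar d\},$$
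$$\mathcal W_t=\{\|w_t\|\le W,\ \ |\phi^\top x_{t+1}|\ge10^{-6}\|\phi\|,\ \ Z_t\le3\}.$$
Let $\mathcal S_1$ be the event that $\bar\theta_1$ meets the requirements of $\mathcal S_2$, and let
$$\mathcal W_1=\{\|x_2-9bv_2\|\le1,\ \ |\phi^\top x_2|\ge10^{-6}\|\phi\|\}.$$
Finally, put $\mathcal G_t=\bigcap_{s<t}(\mathcal S_s\cap\mathcal W_s)$.

**Lemma 3.** *Given $\bar d$, there is $\bar e\le C(1+\bar d)$ such that the following holds for large $b$ and $2\le t\le h$. On $\mathcal G_t$,*
$$x_t=b_tv_t+e_t,\qquad\tfrac12b3^t\le b_t\le2b3^t,\qquad\|e_t\|\le\bar e.$$
*On $\mathcal G_t\cap\mathcal S_t$, we have $z_t=b_t\hat v_t+\hat e_t$ with $\|\hat e_t\|\le\bar e$, and an episode starts at time $t+1$.*

*Proof.* Let $v_t^\circ=\operatorname{Re}(\mathrm i^t\xi(\theta^\circ))$. Lemma 1(a),(b) give $L_tv_t^\circ=3v_{t+1}^\circ$. Thus $v_t^\circ$ spans the eigenspace of $L_{t+1}L_t$ for the eigenvalue $-9$.

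Let $\mathcal E_t$ be the complementary stable subspace given by Lemma 1(d). Then $L_t\mathcal E_t\subset\mathcal E_{t+1}$. For $\kappa<1$ close to 1, the norms
$$|e|_t=\sum_{l\ge0}\kappa^{-l}\|L_{t+l-1}\cdots L_te\|\qquad(e\in\mathcal E_t)$$
are finite and satisfy $|L_te|_{t+1}\le\kappa|e|_t$. Since $\|v_t-v_t^\circ\|\le C\epsilon$, the splitting $\mathbb R^n=\mathbb Rv_t\oplus\mathcal E_t$ has projections bounded by $C$. We use it to define $b_t$ and $e_t$. On $\mathcal W_1$ we have $|b_2-9b|+\|e_2\|\le C$.

We proceed by induction. Write $\bar G=G(\bar\theta_t)$, $\bar y=y(\bar\theta_t)$ and
$$\iota_t=b_t(\bar Gv_t-\operatorname{Re}\mathrm i^t)=-b_t\operatorname{Re}\big(\mathrm i^tF_{\bar\theta_t}(\omega)\big)+b_t\bar G\operatorname{Re}\big(\mathrm i^t(y-\bar y)\big).$$
On $\mathcal S_t$ we have $|f_t(\bar\theta_t)|\le\bar y_1^{100}\le y_1^{100}+\|\bar y-y\|$. Hence $|\iota_t|\le2+C\bar d$. By (9),
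$$x_{t+1}=3b_tv_{t+1}+L_te_t+\big[(A+B\bar G-L_t)e_t+B\iota_t+w_t\big].$$
Since $\|A+B\bar G-L_t\|\le C\epsilon$, on $\mathcal W_t$ we obtain
$$|e_{t+1}|_{t+1}\le(\kappa+C\epsilon)|e_t|_t+C(1+\bar d),\qquad|b_{t+1}-3b_t|\le C(\|e_t\|+1+\bar d).$$
These inequalities keep $\|e_t\|$ and $|3^{-t}b_t-b|$ below $C(1+\bar d)$, which closes the induction for large $b$. The same bound holds for $\hat e_t=(e_t,\bar Ge_t+\iota_t)$.

For the last claim, note that the first and last coordinates of $\hat v_0$ and $\hat v_1$ are within $C\epsilon$ of $(0,1)$ and $(1/3,0)$. So there is $\psi$ with $\|\psi\|\le C$, $\psi^\top\hat v_t=1$ and $\psi^\top\hat v_{t+1}=0$. Using $\hat v_{s+2}=-\hat v_s$ and Cauchy–Schwarz, we get
$$z_t^\top\Sigma_tz_t\ge\frac{(\psi^\top z_t)^2}{\psi^\top\Sigma_t^{-1}\psi}\ge\frac{1/4-o(1)}{4\sum_{l\ge1}81^{-l}+o(1)}=5-o(1)$$
as $b\to\infty$, uniformly in $t$. Now apply (3). ∎

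The next lemma shows that the exponentially large part of the data is spent almost entirely on learning $y$.

**Lemma 4.** *One can choose $\bar d$, depending only on $n$, and $t_0\le C'$, so that the following holds on $\mathcal G_t$ for $t\le h$. The conditional probability of $\mathcal S_t$ is at least $c'$ if $t<t_0$, and at least $0.995\,\nu_t(t\bmod2)$ if $t\ge t_0$.*

*Proof.* For $t\ge4$ and $y'\in Y$, write $d=d_t(y')$ and define
$$\gamma_s=b_s\operatorname{Re}\big(\mathrm i^s(\omega I-A)(y'-y)\big),\qquad\Lambda_t(y')=\sum_{s=2}^{t-1}\Big(w_s^\top\gamma_s-\tfrac12\|\gamma_s\|^2\Big).$$
We have $\|\gamma_s\|\le C3^{s-t}d$ and $\|\gamma_{t-1}\|^2+\|\gamma_{t-2}\|^2\ge cd^2$. Since $\|w_s\|\le W$, it follows that
$$-C_1(1+d^2)\le\Lambda_t(y')\le C_1-2c_1d^2 .$$
The constants $c_1,C_1$ depend only on $n$, and not on $\bar d$. Let $\pi_t$ be the probability measure proportional to $e^{\Lambda_t}\mathfrak m$. Summing over the shells $l\le d<l+1$ and using (8) gives
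$$\int e^{c_1d^2}\,d\pi_t\le C_2(n).\tag{10}$$
Fix $\bar d$ with $C_2e^{-c_1\bar d^2}\le0.001$. From here on, $\bar e\le C$.

Let $\theta'=\Theta_j(y',\eta)$ and $\theta''=\Theta_j(y,\eta)$. By (9) and Lemma 3, for $2\le s<t$,
$$(\theta''-\theta)^\top z_s=(\theta''-\theta)^\top\hat e_s=:\beta_s,\qquad(\theta'-\theta)^\top z_s=\beta_s+\gamma_s+o_s,\tag{11}$$
where
$$o_s=b_s\operatorname{Re}\big(\mathrm i^s(A-A')(y'-y)\big)+(\theta'-\theta'')^\top\hat e_s.$$
The set $\Omega$ has diameter at most $C\epsilon$, and $\Theta_j$ is $C'$-Lipschitz. Therefore $\|\beta_s\|\le C\epsilon$ and $\|o_s\|\le(C\epsilon3^{s-t}+C'3^{-t})d$.

Time $s\ge2$ contributes
$$w_s^\top o_s-\beta_s^\top(\gamma_s+o_s)-\gamma_s^\top o_s-\tfrac12\|o_s\|^2$$
to $\log\ell_t(\theta')-\log\ell_t(\theta'')-\Lambda_t(y')$. Time $s=1$ contributes at most $C'3^{-t}d$ in absolute value, because $z_1$ and $w_1$ are bounded by $C'$. The same bound holds for the change in $\log g_j$. Summing these contributions gives
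$$\Big|\log\frac{g_j(y',\eta)\ell_t(\theta')}{g_j(y,\eta)\ell_t(\theta'')}-\Lambda_t(y')\Big|\le\tau(1+d^2),\qquad\tau=C\epsilon+C't3^{-t}.$$
The function $\Lambda_t$ does not depend on $(j,\eta)$. For $\tau\le c_1$, (10) and Jensen's inequality therefore give
$$\mu_t(\Omega^j\cap\{d\le\bar d\})\ge\nu_t(j)\,\frac{e^{-\tau(1+\bar d^2)}\,\pi_t(d\le\bar d)}{\int e^{\tau(1+d^2)}d\pi_t}\ge\nu_t(j)\,\frac{0.999\,e^{-\tau(2+\bar d^2)}}{C_2^{\tau/c_1}} .$$
This is at least $0.995\,\nu_t(j)$ when $\epsilon$ is small and $t\ge t_0$. By Lemma 3, a fresh sample is drawn at every $t\ge3$, so the second claim follows.

For $t<t_0$, the data are bounded by $C'$ on $\mathcal G_t$, and hence $\mu_t\ge c'\mu_1$. The target set has prior mass at least $c'$ by (8). If no sample is drawn at $t=2$, then $\mathcal S_2$ follows from $\mathcal S_1$. ∎

We next bound the probability of the noise events. Let $2\le t<h$. On $\mathcal G_t\cap\mathcal S_t$, (7) and (11) give
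$$c\epsilon\le\|D_t\|\le C\epsilon.\tag{12}$$
Given the past and $\bar\theta_t$, the variable $Z_t$ is standard normal. The first two requirements of $\mathcal W_t$ each fail with probability at most $10^{-6}$. Conditionally, therefore,
$$\mathbb P(\mathcal W_t)\ge0.998,\qquad\mathbb E[Z_t\mid\mathcal W_t]\le-\frac{e^{-9/2}}{\sqrt{2\pi}}+\sqrt{2\cdot10^{-6}}\le-0.003.\tag{13}$$
The event $\mathcal W_1$ asks $x_2$ to lie in a bounded set of volume at least $c$, so its conditional probability is at least $c'$.

Let $\mathbb Q$ be the law obtained by drawing each sample conditionally on $\mathcal S_t$ and each noise vector conditionally on $\mathcal W_t$, one step at a time, for $t<h$. The small bias in (13) keeps the two cusps balanced.

**Lemma 5.** $\ \sum_{t=2}^{h-1}\mathbb E_{\mathbb Q}|\Gamma_t|\le C\epsilon h+C'$.

*Proof.* At $\Theta_j(y,\eta)$, the ratio $\ell_{t+1}/\ell_t$ equals $\exp(w_t^\top\beta_t-\|\beta_t\|^2/2)$, with $\beta_t$ as in (11). Here $\|\beta_t\|^2\le C\epsilon^2$, and by (6) the vector $\beta_t$ varies by at most $C\epsilon^2$ with $\eta$. Hence
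$$|\Gamma_{t+1}-\Gamma_t-w_t^\top D_t|\le C\epsilon^2 .$$
It follows that
$$\Gamma_{t+1}^2-\Gamma_t^2\le2|\Gamma_t|\big(\|D_t\|Z_t+C\epsilon^2\big)+C\epsilon^2 .$$
By (12) and (13), for small $\epsilon$,
$$\mathbb E_{\mathbb Q}[\Gamma_{t+1}^2-\Gamma_t^2]\le-c\epsilon\,\mathbb E_{\mathbb Q}|\Gamma_t|+C\epsilon^2.$$
Sum over $t$ and use $|\Gamma_2|\le C'$. ∎

*Proof of Lemma 2.* The probability of $\mathcal G_h$ is the $\mathbb Q$-expectation of the product of the conditional probabilities of $\mathcal S_t$ and $\mathcal W_t$, $t<h$. We have $\nu_t(j)\ge\frac12e^{-|\Gamma_t|}$ and $\frac12\cdot0.995\cdot0.998>0.496$. Lemma 4, (13), Jensen's inequality and Lemma 5 now give
$$\mathbb P_\theta(\mathcal G_h)\ge c'\,0.496^h\,\mathbb E_{\mathbb Q}\exp\Big(-\sum_{t=2}^{h-1}|\Gamma_t|\Big)\ge c'\big(0.496\,e^{-C\epsilon}\big)^h\ge c'\,0.49^h .$$
On $\mathcal G_h$, Lemma 3 gives $\|x_h\|\ge cb3^h-\bar e\ge3^h$. Take $c_M=\min(c',1/b)$. ∎

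*Proof of Theorem 1.* Assumption 2 and open-loop stability hold by construction. The set $\{y_1^{100}\le c_M3^{-h}\}$ has prior mass at least $c'3^{-1.01h}$. Since $3^{1.01}/0.49<6.2$,
$$\mu_1\{y_1^{100}\le c_M3^{-h}\}\cdot0.49^h\ge c'\,6.2^{-h}.\tag{14}$$
Lemma 2 then gives $\mathbb P(\|x_T\|\ge3^T)\ge c'6.2^{-T}$. Therefore
$$R(T,\mathrm{TSDE})\ge c'\lambda_{\min}(Q)\,(9/6.2)^T-T\max_\Omega J,$$
and $9/6.2>1.45$. ∎

**Remark 1.** The only property of the episode schedule that we used is (3). Theorem 1 therefore also holds for the determinant-only schedule of [6], and for resampling at every step.

**Remark 2.** The learning problem itself is not hard. The policy $u_t=0$ has at most linear regret. By [3, Theorem 1], TSDE with a sufficiently large minimum episode length has $\tilde O(\sqrt T)$ regret on the same prior. Theorem 1 shows that this modification cannot be dropped.

## VI. Regret Analysis for Time-Varying Parameter

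With at most $T^\alpha$ jumps and $q=\frac{2(1-\alpha)}{1+2\alpha}$, TSDE-TV was claimed in [1] to have regret $\tilde O(T^{(2+\alpha)/3})$. Each re-initialization, however, gives the burst of Lemma 2 another chance to occur.

**Theorem 3.** *Run TSDE-TV with $q>0$ on the problem and prior of Theorem 1.*

*(i) If there are no jumps, then $R_{TV}(T,\text{TSDE-TV})\ge\exp(c'T^{q/(1+q)})$ for all large $T$.*

*(ii) Suppose the jumps occur at the times $\lceil k^{1/\alpha}\rceil$, $k\ge1$, where $0<\alpha<1/(1+q)$. Then, almost surely, $X_T^2\ge T^{6\alpha/5}$ for all large $T$.*

*(iii) Suppose the parameter is a fixed $\theta\in\Omega$ with $y_1(\theta)=0$. Then, $\mathbb P_\theta$-almost surely, $X_T^2\ge T^{3.05/(1+q)}$ for all large $T$.*

Since $\sum_{t\le T}c_t\ge\lambda_{\min}(Q)X_T^2$, part (ii) has the following consequence.

**Corollary 2.** *Let $5/6<\alpha<1$ and $q=\frac{2(1-\alpha)}{1+2\alpha}$. The jump process in (ii) has at most $T^\alpha$ jumps up to time $T$, and under TSDE-TV*
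$$\frac1T\sum_{t\le T}c_t\to\infty\quad\text{almost surely.}$$

To apply Lemma 2 repeatedly, we need phases that begin at a bounded state. The following lemma, proved in the appendix, supplies them.

**Lemma 6.** *There are $M,\gamma,h_0>0$ such that, for all $h\ge h_0$, all $\theta\in\Omega$ and all $x_1$, TSDE satisfies*
$$\mathbb P_\theta(X_h\le e^{\gamma h},\ \|x_h\|>M)\le1/2.$$

*Proof of Theorem 3.* The interval $[T/2,T]$ contains of order $T^{1/(1+q)}$ phases, each with length of order $T^{q/(1+q)}$. Let $2\le h\le c'T^{q/(1+q)}$, with $c'$ small.

Consider two consecutive such phases during which the parameter is constant and satisfies $y_1^{100}\le c_M3^{-h}$. By Lemma 6, with conditional probability at least $1/2$, the first phase either produces a state of norm at least $3^h$ or passes a state of norm at most $M$ to the second. By Lemma 2, the pair then produces a state of norm at least $3^h$ with probability at least
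$$\tfrac12c_M\,0.49^h,\tag{15}$$
conditionally on everything before it.

(i) Take $h$ as large as allowed. By (14) and (15), $\mathbb E[X_T^2]\ge c'(9/6.2)^h$, and the claim follows.

(ii) The interval $[T/2,T]$ contains of order $T^\alpha$ gaps between jumps. Each has length of order $T^{1-\alpha}$. Since $1-\alpha>q/(1+q)$, each contains two complete phases when $T$ is large.

Take $h=\lceil1.2\,\alpha\log_9T\rceil$. The parameter in each gap is a fresh draw from $\mu_1$. By (14) and (15), each gap produces a state of norm at least $3^h$ with conditional probability at least $c'6.2^{-h}\ge c'T^{-0.997\alpha}$. Thus
$$\mathbb P(X_T^2<T^{6\alpha/5})\le\exp(-c'T^{0.003\alpha}),$$
and the Borel–Cantelli lemma applies.

(iii) The condition on $y_1$ now holds for every $h$. Take $h=\lceil\frac{3.05}{1+q}\log_9T\rceil$, so that $0.49^h\ge c'T^{-0.991/(1+q)}$. Apply (15) to disjoint pairs of phases and conclude as in (ii). ∎

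## VII. An Example with Two Models

If the prior need not have a density, the instability takes a simpler and more severe form. Let $n=4$, $m=2$, $\lambda\ge2$ and $\epsilon=1/(6\lambda)$. Take $Q=\operatorname{diag}(1,1,\epsilon^{-2},\epsilon^{-2})$ and $R=I$. Both models have $(x^+(1),x^+(2))=u$, and
$$(x^+(3),x^+(4))=\begin{cases}\epsilon\,\big(u(2)-3\lambda x(1),\ -2u(1)\big)&\text{in model }0,\\ \epsilon\,\big(-2u(2),\ u(1)-3\lambda x(2)\big)&\text{in model }1.\end{cases}$$
In model 0, the optimal input has $u(1)=0$, and $u(2)$ minimizes $2u(2)^2+(u(2)-3\lambda x(1))^2$. Hence $G^0x=(0,\lambda x(1))$ and, symmetrically, $G^1x=(\lambda x(2),0)$. All four closed loops are nilpotent, so Assumption 2 holds with $\delta=0$.

**Proposition 1.** *Run TSDE with the uniform prior on these two models and $\Sigma_1=I$. There is an absolute constant $c_0>0$ such that, for all large $\lambda$ and all $T\ge2$,*
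$$\mathbb P(\|u_T\|\ge\lambda^{T-1})\ge c_0^T.$$
*In particular, the exponential growth rate of the regret can be made arbitrarily large.*

*Proof.* Impose the following requirements at every step:

- Model 0 is used at time 1, and model $t\bmod2$ is used at each time $t\ge2$.
- $w_t(1),w_t(2)\in[1,2]$ and $\|(w_t(3),w_t(4))\|\le5$.
- The posterior log-odds remain in $[-1,1]$.

Then $\lambda^{t-1}\le\|u_t\|\le\|z_t\|\le C\lambda^{t-1}$ for $t\ge2$, with $C$ absolute. So $z_t^\top\Sigma_tz_t\ge c\lambda^2>1$, and a new sample is drawn at every $t\ge3$.

The predictions of the two models differ only in the last two coordinates, by
$$D_t=3\epsilon\,\big(u_t(2)-\lambda x_t(1),\ \lambda x_t(2)-u_t(1)\big).$$
Under our requirements, $D_1=0$ and $\|D_t\|\in[1/2,1]$ for $t\ge2$. The log-odds change by $\|D_t\|Z\pm\|D_t\|^2/2$, where $Z$ is the component of $(w_t(3),w_t(4))$ along $D_t$. They remain in $[-1,1]$ for all $Z$ in some unit subinterval of $[-3/2,3/2]$. The required model is sampled with probability at least $1/(1+e)$. Each step therefore succeeds with conditional probability at least an absolute constant. ∎

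## VIII. Conclusion

We have shown that a correct prior, exact posterior sampling and mutually stabilizing gains do not prevent exponential regret. For single-input systems, a spectral radius condition protects TSDE only at the scale $1/n$. With re-initialization, the failure can occur on almost every sample path.

Our truncated Gaussian example relies on a single input and on the cusps of its support. The analysis here does not decide whether unmodified TSDE can fail for a truncated Gaussian prior with convex support, or for one with several inputs.

## Appendix

*Proof of Lemma 1.* (a) By (4) and (5), $\Psi_{\theta^0}=|1-as|^{2r}$, while $\Psi_{\theta^1}=\sigma+|p(1/\omega)|^2$ is constant. So (1) gives $F_{\theta^0}=(1-as)^r$ and $F_{\theta^1}=1$.

The last two columns of $A$ vanish, and hence so do the last two entries of $G^j$. Then $F_{\theta^j}=1-\sum_lG^j(l)s^l$ determines $G^j$, independently of $\epsilon$. In particular, $G^1=0$. Each closed loop is block triangular, with a companion block for $F_{\theta^j}$ and a zero block. Its spectrum therefore lies in $\{0,a\}$.

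(b) At $s=1/\omega$ we have $(1,3s)=(1,-\mathrm i)$. This is an eigenvector of the matrix in (5) with eigenvalue $p(1/\omega)$, so $\xi(\theta^0)=\xi(\theta^1)$. The number $F_{\theta^0}(\omega)=(1+\mathrm ia/3)^r$ has argument $\pi/2$, and $F_{\theta^1}(\omega)=1$. Thus $f_j(\theta^j)=0$.

The differential $d\xi=(\omega I-A)^{-1}(dA\,\xi+dB)$ maps onto $\mathbb C^n$, because the first entry of $\xi$ is not real. It remains to find a direction that fixes $\xi$ and moves $f_j$.

Replace $3s$ in (5) by $3s+\tau(1+9s^2)$. This leaves $\xi$ unchanged, and at $\tau=0$ it gives
$$\partial_\tau\log\Psi=6\,(1-\sigma/\Psi)\operatorname{Re}s .$$
For $j=1$, (1) gives $\partial_\tau\log F(\omega)=-\mathrm i(1-\sigma/\Psi_{\theta^1})$, which is nonzero since $p(1/\omega)\ne0$. For $j=0$, it gives $-\mathrm i+O(\sigma)$, because $\Psi_{\theta^0}$ does not depend on $\sigma$. For small $\sigma$, the argument of $F(\omega)$ thus has nonzero derivative in both cases, and so does $f_j$.

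(c) The nonzero columns of $\theta^0-\theta^1$ are the coefficient vectors of the two entries of $\epsilon(P^0-P^1)$. These entries have degrees $r$ and $r+1$, so they are linearly independent.

(d) We have $L_1L_0x=(0,G^0x,x(1),\dots,x(r),0,0)$. The odd register coordinates and the last two coordinates evolve autonomously and nilpotently. The even register coordinates form a companion block. Its nonzero eigenvalues, with multiplicity, are the reciprocals of the roots of $(1-as)^r+(1+as)^r$, viewed as a polynomial in $s^2$. They are
$$-a^2\cot^2\frac{(2l-1)\pi}{2r},\qquad1\le l\le\lfloor r/2\rfloor .$$
The first equals $-9$. The others have modulus less than 1, since $\tan\frac{3\pi}{2r}>3\tan\frac{\pi}{2r}=a$. ∎

*Proof of Theorem 2.* In this proof, constants may depend on the problem and the prior.

Fix $\theta\in\Omega$ and put its controllable part in controller canonical form. Every matrix $A+BG(\theta')$ is then block triangular. Its uncontrollable block is stable and does not depend on $\theta'$. Its controllable block acts by $x^+(1)=\sum_lk_lx(l)$ and $x^+(l)=x(l-1)$.

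The eigenvalues of this block have modulus at most $\delta$, so $\sum_l|k_l|\le(1+\delta)^n-1\le\kappa^n$ for some $\kappa\in(0,1)$. The block therefore contracts the norm $\max_l\kappa^l|x(l)|$ by the factor $\kappa$. Add to this norm a large multiple of a norm contracted by the uncontrollable block. In the resulting norm, all the matrices $A+BG(\theta')$ are uniform strict contractions.

The same norm works in a neighborhood of $\theta$. By compactness, $X_T\le C\max_{t\le T}\|w_t\|$, and so every moment of $X_T$ is polylogarithmic in $T$.

Let $K_T$ be the number of episodes. Lemmas 3, 5 and 6 of [1], and the first step in the proof of its Lemma 7, do not use stability. They give $K_T\le C\sqrt{T\log(2+TX_T^2)}$ and
$$R(T,\mathrm{TSDE})\le C\,\mathbb E\big[K_T(1+X_T^2)\big]+C\,\mathbb E\Big[X_T\sum_{t\le T}\|(\theta-\bar\theta_t)^\top z_t\|\Big].\tag{16}$$
The first term is $\tilde O(\sqrt T)$.

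We bound the second term differently from [1], since the truncated posterior is not Gaussian. Let $\hat\theta_t$ be the untruncated posterior mean. If $\theta$ were drawn from $\bar\mu_1$ and the same policy were run, $\Sigma_t^{-1/2}(\theta-\hat\theta_t)$ would be a standard Gaussian matrix $N$. The true law has density at most $1/\bar\mu_1(\Omega)$ with respect to that law. Each sample also has the same conditional distribution as $\theta$. Hence $\beta=\max_{k\le K_T}\|\Sigma_{t_k}^{-1/2}(\theta-\bar\theta_{t_k})\|$ satisfies
$$\mathbb P(\beta>2\tau)\le2T\,\mathbb P(\|N\|>\tau)/\bar\mu_1(\Omega),$$
so its moments are polylogarithmic too.

Within episode $k$, the determinant rule gives $\Sigma_{t_k}\preceq2\Sigma_t$. Using $x\le(1+x)\log(1+x)$ and telescoping the determinants, we obtain
$$\sum_{t\le T}\|(\theta-\bar\theta_t)^\top z_t\|\le\beta\Big(2T\sum_{t\le T}z_t^\top\Sigma_tz_t\Big)^{1/2}\le C\beta\sqrt{T(1+X_T^2)\log(2+TX_T^2)} .$$
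By Hölder's inequality, the second term of (16) is $\tilde O(\sqrt T)$. ∎

*Proof of Lemma 6.* We use a standard covering argument for posterior concentration, as in [14].

Let $\theta\in\Omega^j$ and $\theta'\in\Omega^{1-j}$. By (2), $\ell_t(\theta')^{1/2}\exp(\frac18\sum_{s<t}\|\Delta_s\|^2)$ is a martingale with mean one. For $s\ge2$, the variable $\phi^\top x_s$ in (7) is conditionally Gaussian with variance $\|\phi\|^2$. Cauchy–Schwarz gives
$$\mathbb E_\theta\,\ell_t(\theta')^{1/4}\le\Big(\mathbb E_\theta\,e^{-\frac18\sum_{s<t}(\phi^\top x_s)^2}\Big)^{1/2}\le(1+\|\phi\|^2/4)^{-(t-2)/4}.$$
So there is $c_3>0$ such that $\mathbb P_\theta(\ell_t(\theta')>e^{-c_3h})\le e^{-c_3h}$ for large $h$ and $h/2\le t\le h$.

On the event $\mathcal B=\{X_h\le e^{\gamma h}\}$, the function $\log\ell_t$ is $e^{3\gamma h}$-Lipschitz on $\Omega$ for large $h$. The set $\Omega^{1-j}$ has an $e^{-3\gamma h}$-net with at most $C'e^{C\gamma h}$ points. By (8), the ball of radius $e^{-3\gamma h}$ around $\theta$ has prior mass at least $c'e^{-C\gamma h}$, and $\ell_t\ge e^{-1}$ on that ball.

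Choose $\gamma$ small and take a union bound over the net and over $t$. On $\mathcal B$, except with probability $o(1)$,
$$\mu_t(\Omega^{1-j})\le e^{-c_3h/2}\quad\text{for all }t\in[h/2,h].$$
Outside a further event of probability at most $he^{-c_3h/2}$, every sample drawn in this interval lies in $\Omega^j$.

Since $T_k\le T_{k-1}+1$, the episode in progress at time $h/2$ has length $O(\sqrt h)$. From time $2h/3$ on, all closed loops are therefore within $C\epsilon$ of the stable matrix $L_j$. They contract a common norm by a factor $\kappa<1$, which gives
$$\|x_h\|\le C\kappa^{h/3}e^{\gamma h}+C\sum_{l=1}^{h-1}\kappa^l\|w_{h-l}\| .$$
The first term tends to zero when $\gamma$ is small. The second has bounded mean, so Markov's inequality provides $M$. All estimates are uniform in $\theta$ and $x_1$. ∎
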